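# Prolate Spheroidal Wave Functions and the Limits of Derivative Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stroschein showed that the time concentration of prolate spheroidal wave functions largely carries over to their first derivatives. We determine how far this can be pushed. Let $c=WT$, and let $L_k(c)$ be the infimum of all $\varepsilon$ for which a complex-valued signal with spectrum in $[-W,W]$ and its first $k$ derivatives each have at most a fraction $\varepsilon$ of their energy outside $[-T,T]$. We prove that, as $k\to\infty$ and uniformly in $c$,
$$L_k(c)=\operatorname{erfc}\big(c/\sqrt{2k}\big)+O\big(\sqrt{\log k/k}\big).$$
Thus, as $c\to\infty$, the leakage can tend to zero exactly when $k=o(c^2)$. In that range it can do so on a subspace of the full essential dimension $(1-o(1))2c/\pi$. The constructions use Gaussians. Every prolate loses its concentration once $k/c^{4/3}\to\infty$, and the exponent $4/3$ is sharp. For fixed $k$ we also find the exact asymptotics of $L_k(c)$.

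## Preface

### On the Concentration of Derivatives

Slepian, Landau and Pollak identified the prolates as the best concentrated band-limited signals. They also showed that about $2WT/\pi$ independent signals fit into a given time interval and frequency band [1, 2]. These statements concern energy, while many error estimates require point values. To pass from one to the other, one needs control of derivatives.

Stroschein's thesis [3] takes this step. It proves that the derivative of a well concentrated prolate is again well concentrated, at the price of a factor polynomial in $WT$. This yields a supremum bound outside the interval, and from it precision guarantees for sampling and for Filter Diagonalization [3, 4].

This raises three questions. Is the polynomial price necessary? How many derivatives of a band-limited signal can be concentrated at once, and do prolates achieve this number? How many of the $2WT/\pi$ dimensions remain? We answer all three.

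### Overview

Section 1 fixes notation and recalls earlier work.

Section 2 contains the main result, an error function law for the least possible leakage of $k$ derivatives. The lower bound holds for every band-limited signal, and an explicit example matches it. For large $WT$ and a leakage of one percent, the largest possible number of derivatives is about $0.15\,(WT)^2$.

Section 3 shows that $o((WT)^2)$ derivatives can be kept concentrated without losing any dimensions to leading order.

Section 4 computes the leakage of high derivatives of all prolates. The leading prolates reach only the order $(WT)^{4/3}$.

Section 5 treats few derivatives. For fixed $k$, each derivative necessarily costs a factor of order $WT$, and we find the constant.

## 1. Preliminaries from Prolate Fourier Theory

### 1.1 Notation

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. Let $\mathscr B_W$ be the space of complex-valued $f\in L^2(\mathbb R)$ with $\hat f$ supported in $[-W,W]$. The projection onto $\mathscr B_W$ is $\mathcal B_W$, and $\mathcal D_T$ is truncation to $[-T,T]$. The $L^2$ norms over $\mathbb R$, over $[-T,T]$ and over its complement are $\|f\|$, $\|f\|_T$ and $\|f\|_{>T}$.

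The *leakage* of the $j$-th derivative and the *optimal leakage of order $k$* are
$$\ell_j(f)=\frac{\|f^{(j)}\|_{>T}^2}{\|f^{(j)}\|^2},\qquad L_k(c)=\inf_{0\ne f\in\mathscr B_W}\ \max_{0\le j\le k}\ell_j(f).$$
By dilation, $L_k$ depends only on $c=WT$. It is nondecreasing in $k$.

We use $\operatorname{erf}x=\frac2{\sqrt\pi}\int_0^xe^{-s^2}ds$ and $\operatorname{erfc}=1-\operatorname{erf}$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

### 1.2 Known Identities

**Theorem A** ([1, 5]). *The operator $\mathcal B_W\mathcal D_T$ on $\mathscr B_W$ has eigenvalues $1>\gamma_0>\gamma_1>\dots>0$ and an orthonormal basis of eigenfunctions $\xi_n$, the prolates. They are entire, real on $\mathbb R$, and have the parity of $n$. The functions $\psi_n(x)=\sqrt{T/\gamma_n}\,\xi_n(Tx)$ form an orthonormal basis of $L^2[-1,1]$. They satisfy $\psi_n(1)\neq0$ and*
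$$\int_{-1}^1e^{icxy}\psi_n(y)\,dy=i^n\sqrt{2\pi\gamma_n/c}\;\psi_n(x),\tag{1}$$
$$\big((1-x^2)\psi_n'\big)'+\big(\lambda_n+c^2(1-x^2)\big)\psi_n=0,\qquad\lambda_n>-c^2.\tag{2}$$

In particular, $0<1-\gamma_0=L_0\le L_k<1$.

**Theorem B** (Fuchs [6]; Meixner and Schäfke [7]). *For fixed $n$ and $c\to\infty$,*
$$1-\gamma_n\sim\frac{4\sqrt\pi\,8^n}{n!}c^{n+1/2}e^{-2c},\qquad\psi_n(1)^2\sim c(1-\gamma_n),\qquad\lambda_n+c^2\sim(2n+1)c.\tag{3}$$
*With suitable signs, $\tilde\psi_n(y)=c^{-1/4}\psi_n(y/\sqrt c)$ converges locally uniformly to the normalized Hermite function $h_n(y)\propto H_n(y)e^{-y^2/2}$.*

### 1.3 Related Work

The closest earlier result is the identity of [3, Chapter 2],
$$\|\xi_n'\|_{>T}^2=(1-\gamma_n)\|\xi_n'\|^2-\frac{\lambda_n}{T}\xi_n(T)^2.\tag{4}$$
For large $c$, its right-hand side is bounded there by $(1+o(1))c^2W^2(1-\gamma_n)$.

Concentration of the signal itself has seen recent progress. Abreu and Speckbacher [8] proved that intervals are the optimal concentration sets. Kulikov [9] obtained sharp estimates for the eigenvalues before the transition region. He also uses time-frequency shifts of Hermite functions to build concentrated subspaces, an approach related to Section 3.

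The paper [10] imposes a zero at the origin and divides by the variable, which preserves concentration. Lemma 4 below iterates this device. It costs one dimension per derivative, so it does not reach the range $k\gg c$.

Lemma 1 is a form of the classical Hermite expansion of a Gaussian second moment; see, for example, [11]. We are not aware of an earlier use of it in the concentration problem, or of earlier asymptotics for $L_k$ with $k\ge1$.

## 2. An Error Function Law for the Concentration of Derivatives

### 2.1 Result Overview

The following bound is explicit and holds for all parameters.

**Proposition 1.** *For every nonzero $f\in\mathscr B_W$, every $k\ge0$ and every $\nu>0$,*
$$\min_{0\le j\le k}\frac{\|f^{(j)}\|_T^2}{\|f^{(j)}\|^2}\le\frac{\operatorname{erf}(c/\sqrt{2\nu})}{\Pi_k(\nu)},\qquad\text{where }\ \Pi_k(\nu)=e^{-\nu}\sum_{j=0}^k\frac{\nu^j}{j!}.$$
*The same holds with $[-T,T]$ replaced by any set of measure $2T$.*

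For $\nu$ slightly below $k$, the denominator is close to one. The main theorem shows how close the resulting bound is to the truth.

**Theorem 1.** *For all $c>0$ and $k\ge0$, the number $K>0$ defined by*
$$L_k(c)=\operatorname{erfc}\big(c/\sqrt{2K}\big)$$
*satisfies*
$$|K-k|\le C\Big(c+\sqrt{(k+2)\log(k+2)}\Big).$$

The term $c$ cannot be omitted, since (3) gives $K\sim c/4$ when $k=0$.

**Corollary 1.**

1. *For $k\ge2$, uniformly in $c>0$, we have $L_k(c)=\operatorname{erfc}(c/\sqrt{2k})+O(\sqrt{\log k/k})$.*
2. *Fix $\varepsilon\in(0,1)$ and let $c\to\infty$. The largest $k$ with $L_k(c)\le\varepsilon$ is asymptotic to $c^2/\big(2(\operatorname{erfc}^{-1}\varepsilon)^2\big)$. In particular, $L_k(c)\to0$ if and only if $k=o(c^2)$.*
3. *If $k/c\to\infty$ and $k/c^2\to0$, then $\log L_k(c)\sim-c^2/(2k)$.*

### 2.2 Derivations

#### A weighted sum of all derivatives

**Lemma 1.** *Let $f\in\mathscr B_W$ and $s>0$. Define $h$ by $\hat h=e^{s\omega^2/2}\hat f$, and let $g_s$ be the centred Gaussian density of variance $s$. Then*
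$$\sum_{j=0}^\infty\frac{s^j}{j!}|f^{(j)}(t)|^2=(g_s*|h|^2)(t).$$

*Proof.* By Fourier inversion, the left-hand side equals
$$\frac1{4\pi^2}\iint e^{s\omega\omega'}\hat f(\omega)\overline{\hat f(\omega')}e^{it(\omega-\omega')}d\omega\, d\omega'=\frac1{4\pi^2}\iint e^{-s(\omega-\omega')^2/2}\,\hat h(\omega)\overline{\hat h(\omega')}e^{it(\omega-\omega')}d\omega\, d\omega'.$$
Compact support justifies exchanging sum and integral. Convolution with $g_s$ multiplies $e^{itu}$ by $e^{-su^2/2}$, which gives the claim. ∎

*Proof of Proposition 1.* Take $s=\nu/W^2$. A translate of $g_s$ gives mass at most $\operatorname{erf}(T/\sqrt{2s})=\operatorname{erf}(c/\sqrt{2\nu})$ to any set of measure $2T$. Integrating Lemma 1 therefore gives
$$\sum_{j=0}^k\frac{s^j}{j!}\|f^{(j)}\|_T^2\le\operatorname{erf}(c/\sqrt{2\nu})\,\|h\|^2.$$
Since $\Pi_k$ is decreasing, Plancherel's theorem gives
$$\sum_{j=0}^k\frac{s^j}{j!}\|f^{(j)}\|^2=\frac1{2\pi}\int_{-W}^W\Pi_k(s\omega^2)|\hat h(\omega)|^2d\omega\ge\Pi_k(\nu)\|h\|^2.$$
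The smallest of the $k+1$ ratios is at most the ratio of these two sums. ∎

#### A family that is closed under differentiation

For real $m\ge2$, let $\varphi_m$ be the inverse Fourier transform of
$$\Phi_m(\omega)=\mathbf 1_{\omega>0}\,(\omega/\sqrt m)^m\,e^{(m-\omega^2)/2}.$$
Then $\varphi_m^{(j)}$ is a constant multiple of $\varphi_{m+j}$. The next lemma shows that differentiation moves the spectrum but hardly changes the envelope in time.

**Lemma 2.**

1. *We have $\Phi_m(\sqrt m+u)\le e^{-u^2/2}$ for all $u$, and $\Phi_m(\sqrt m+u)\ge e^{-u^2}$ for $u\ge0$. As $m\to\infty$, $\Phi_m(\sqrt m+u)\to e^{-u^2}$ locally uniformly.*
2. *If $0<a\le\sqrt m$, then*
$$\frac{\|\varphi_m\|_a^2}{\|\varphi_m\|^2}\ge\operatorname{erf}(a/\sqrt2)-\frac{C_0}m\,a\,e^{-a^2/2}.$$

*Proof.* For $u>-\sqrt m$,
$$\log\Phi_m(\sqrt m+u)=m\log(1+u/\sqrt m)-\sqrt m\,u-u^2/2.$$
Part 1 follows from $\log(1+x)\le x$, from $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and from Taylor expansion.

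For part 2, write $|\varphi_m(t)|^2$ as a double integral over $\omega,\omega'>0$. Substitute $u=\omega-\omega'$ and $x=\omega\omega'$, so that $du\,dx=\sqrt{u^2+4x}\,d\omega\,d\omega'$. This gives
$$|\varphi_m(t)|^2\propto\int_{\mathbb R}e^{itu}e^{-u^2/2}\int_0^\infty x^{m-1/2}e^{-x}\Big(1+\frac{u^2}{4x}\Big)^{-1/2}dx\,du.$$
Let $X$ and $Y$ be independent Gamma variables of shapes $m+\frac12$ and $\frac12$, and put $R=Y/X$. Since $\mathbb E\,e^{-zY}=(1+z)^{-1/2}$, the probability density $|\varphi_m|^2/\|\varphi_m\|^2$ has characteristic function $\mathbb E\exp\big(-\frac{u^2}2(1+R/2)\big)$. It is therefore a mixture of centred Gaussians, and
$$\frac{\|\varphi_m\|_a^2}{\|\varphi_m\|^2}=\mathbb E\,\Theta(1+R/2),\qquad\Theta(v)=\operatorname{erf}(a/\sqrt{2v}).$$
For $v\ge1$, the inequality $1-1/v\le\log v$ gives
$$-\Theta'(v)=\frac{a}{\sqrt{2\pi}}v^{-3/2}e^{-a^2/(2v)}\le a\,e^{-a^2/2}\,v^{m/2}.$$
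Hence $\Theta(1)-\Theta(1+R/2)\le ae^{-a^2/2}R(1+R)^{m/2}$. The density of $R$ is proportional to $r^{-1/2}(1+r)^{-m-1}$. In terms of the Beta function,
$$\mathbb E\big[R(1+R)^{m/2}\big]=\frac{\mathrm B(\frac32,\frac{m-1}2)}{\mathrm B(\frac12,m+\frac12)}\le\frac{C_0}m.\qquad∎$$

#### Proof of Theorem 1

Put $d=c+\sqrt{(k+2)\log(k+2)}$, so that $d>1$. Put $\Psi(v)=\operatorname{erf}(c/\sqrt{2v})$, so that $1-L_k=\Psi(K)$. The function $\Psi$ is decreasing, with
$$-\Psi'(v)=\frac c{\sqrt{2\pi}}\,v^{-3/2}e^{-c^2/(2v)},\qquad\Psi(v)\le\frac{2c}{\sqrt{2\pi v}}.\tag{5}$$

*Lower bound.* We show $K\ge k-8d$. We may assume $k\ge8d$, and we set $\nu=k-2d$. Chernoff's bound for the Poisson distribution gives
$$\eta:=1-\Pi_k(\nu)\le e^{-(k-\nu)^2/(2k)}\le k^{-2}e^{-2c^2/k}.$$
By Proposition 1 and (5),
$$\Psi(K)\le(1+2\eta)\Psi(\nu)\le\Psi(\nu)+\frac{4c\eta}{\sqrt{2\pi\nu}}.$$
Since $\nu-2d\ge k/2$, formula (5) also gives
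$$\Psi(\nu-2d)-\Psi(\nu)\ge\frac c{\sqrt{2\pi\nu}}\cdot\frac{2d}{k}e^{-c^2/k}\ge\frac{4c\eta}{\sqrt{2\pi\nu}}.$$
Thus $K\ge\nu-2d=k-4d$.

*Upper bound.* Let $A\ge3$ be an absolute constant, to be chosen below. Set
$$m=\lceil Ad\rceil,\qquad\nu=k+2m,\qquad a=c/\sqrt\nu.$$
After a dilation, $W=\sqrt\nu$ and $T=a$. Note that $a^2\le m$. The example is the function $f$ with
$$\hat f=\Phi_m\mathbf 1_{[0,W]}.$$

Let $j\le k$ and $n=m+j$. Then $f^{(j)}$ is a multiple of $\varphi_n-r_n$, where $\hat r_n=\Phi_n\mathbf 1_{(W,\infty)}$. Since $W-\sqrt n\ge m/(2\sqrt\nu)$, part 1 of Lemma 2 gives
$$\sup|r_n|\le Ce^{-m^2/(8\nu)},\qquad\sup|\varphi_n|\le C,\qquad\|\varphi_n\|\ge1/C.$$
Moreover, $\|\varphi_n-r_n\|\le\|\varphi_n\|$ and $\|\varphi_n-r_n\|_a^2\ge\|\varphi_n\|_a^2-4a\sup|\varphi_n|\sup|r_n|$. We combine these bounds with part 2 of Lemma 2 and with $a^2/2\le m^2/(16\nu)$ to obtain
$$1-\ell_j(f)\ge\Psi(\nu)-a\,e^{-a^2/2}\Big(\frac{C_0}m+C_1e^{-m^2/(16\nu)}\Big).\tag{6}$$

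For large $A$, each term in the bracket is at most $m/(16\nu)$. This amounts to
$$\frac{m^2}\nu\ge16\max\Big\{C_0,\ \log\frac{16C_1\nu}m\Big\},$$
which we check in two cases.

- If $k\le2m$, then $\nu/m\le4$ and $m^2/\nu\ge A/4$.
- If $k>2m$, then $\nu/m\le k+2$ and $m^2/\nu\ge\frac12A^2\log(k+2)$.

On the other hand, (5) and $m\le\nu$ give
$$\Psi(\nu)-\Psi(\nu+m)\ge\frac m{8\nu}\,ae^{-a^2/2}.$$
So (6) yields $1-\ell_j(f)\ge\Psi(\nu+m)$ for all $j\le k$. Hence $K\le k+3m$. ∎

*Proof of Corollary 1.* For part 1 we may take $k$ large. Let $C$ be the constant of Theorem 1.

If $c\le k/(4C)$, then $|K-k|\le k/2$. With $x=c/\sqrt k$, formula (5) gives
$$|\Psi(K)-\Psi(k)|=O\big(k^{-1/2}(x+\sqrt{\log k})\,xe^{-x^2/3}\big)=O\big(\sqrt{\log k/k}\big).$$
If $c>k/(4C)$, then $k$ and $K$ are both $O(c)$. Both values of $\operatorname{erfc}$ are then exponentially small in $c$, and hence in $k$.

Part 2 follows from part 1 and monotonicity in $k$. In part 3 we have $K\sim k$, and $\log\operatorname{erfc}x\sim-x^2$ as $x\to\infty$. ∎

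## 3. The $2WT$-Theorem with Derivatives

### 3.1 Result Overview

Theorem 1 concerns a single signal. The same order of derivatives can be reached by all signals in a space of almost full dimension.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\kappa>0$ with the following property. Let $\varepsilon\in(0,\frac12]$, and let $c$ be sufficiently large in terms of $\delta$ and $\varepsilon$. Then there is a subspace $V\subset\mathscr B_W$ with*
$$\dim V\ge(1-\delta)\frac{2c}\pi$$
*such that*
$$\ell_j(f)\le\varepsilon\qquad\text{for all }f\in V\setminus\{0\}\text{ and all }0\le j\le\frac{\kappa\,c^2}{\log(1/\varepsilon)}.$$

The dimension is optimal to leading order. The condition for $j=0$ alone forces $\dim V\le(1+o(1))2c/\pi$, by the min-max principle and the distribution of the $\gamma_n$ [12]. The order of derivatives is optimal up to the constant $\kappa$, by part 2 of Corollary 1.

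Letting $\delta$ and $\varepsilon$ decrease slowly gives a dichotomy.

**Corollary 2.** *Let $c\to\infty$. If $k=o(c^2)$, there are subspaces of dimension $(1-o(1))2c/\pi$ on which $\max_{j\le k}\ell_j$ tends to zero uniformly. Otherwise it does not tend to zero along any choice of single signals.*

### 3.2 Derivations

We arrange translates of the functions $\varphi_m$ on a time-frequency lattice. Differentiation deforms this lattice so slowly that its density stays subcritical. We use the following interpolation theorem, stated through the Bargmann transform.

**Theorem C** (Seip and Wallstén [13]). *Let $\Gamma\subset\mathbb R^2$ be uniformly discrete, with upper Beurling density less than $1/(2\pi)$. Then the functions $e^{-ip\omega}e^{-(\omega-\nu)^2}$, $(p,\nu)\in\Gamma$, form a Riesz sequence in $L^2(\mathbb R)$.*

*Proof of Theorem 2.* Choose $\theta\in(0,\frac14)$ with $(1-2\theta)^2/(1+\theta)>1-\delta$.

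*Step 1: two uniform estimates.* Consider finite sets $\{\nu_q\}\subset\mathbb R$ whose gaps are at least $2\pi\sqrt{1+\theta}$. There is $A_\theta>0$ such that, for all these sets and all finitely supported coefficients $z$,
$$\Big\|\sum_{p\in\mathbb Z}\sum_qz_{pq}\,e^{-ip\omega}e^{-(\omega-\nu_q)^2}\Big\|\ge A_\theta|z|.\tag{7}$$
Here $|z|$ is the Euclidean norm.

Indeed, the best constant is unchanged when the set is translated. Suppose it tended to zero along a sequence of sets. We could place translates of these sets side by side in one set $\Omega$ with the same gap condition. Then $\mathbb Z\times\Omega$ would contradict Theorem C.

The sums $\sum_qe^{-(\omega-\nu_q)^2/4}$ are uniformly bounded. Cauchy–Schwarz therefore gives the second estimate,
$$\Big\|\sum_q|z_q|\,e^{-(\omega-\nu_q)^2/4}\Big\|\le C|z|.\tag{8}$$

*Step 2: the subspace.* Let $a\ge1/\theta$ be a number depending only on $\theta$ and $\varepsilon$, to be chosen below. Dilate so that $T=a$ and $W=c/a$, and put $\beta=2\pi(1+\theta)$. For integers $p,q$ with
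$$|p|\le(1-\theta)a,\qquad\theta W\le\beta|q|\le(1-\theta)W,$$
define
$$\hat f_{pq}(\omega)=e^{-ip\omega}\,\Phi_{\beta^2q^2}(\omega\operatorname{sgn}q)\,\mathbf 1_{[-W,W]}(\omega).$$
Let $V$ be the span of the $f_{pq}$. For large $c$, the number of these functions is at least
$$2(1-2\theta)a\cdot2\big((1-2\theta)W/\beta-1\big)\ge(1-\delta)\,2c/\pi.$$

*Step 3: differentiation.* Let $0\le j\le\theta^3W^2$, and put $\nu_q=\operatorname{sgn}(q)\sqrt{\beta^2q^2+j}$. The map $x\mapsto\sqrt{x^2+j}$ has slope at least $(1+\theta)^{-1/2}$ for $x\ge\theta W$. So the $\nu_q$ satisfy the gap condition of Step 1. Also,
$$\theta W\le|\nu_q|\le(1-\theta/2)W.$$
By part 1 of Lemma 2, $\omega^j\hat f_{pq}$ is a nonzero multiple of
$$e^{-ip\omega}\big(e^{-(\omega-\nu_q)^2}+\rho_q(\omega)\big),\qquad|\rho_q(\omega)|\le\eta\,e^{-(\omega-\nu_q)^2/4}.$$
Here $\eta\to0$ as $W\to\infty$, uniformly in $q$ and $j$.

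Let $f$ be a nontrivial combination of the $f_{pq}$. After normalization, the Fourier transform of $f^{(j)}$ is $F+E$, where $F$ is a sum as in (7) with $|z|=1$. There are at most $3a$ values of $p$, so (7) and (8) give
$$\|F\|\ge A_\theta,\qquad\|E\|\le C\sqrt a\,\eta.$$
In particular, the $f_{pq}$ are linearly independent for large $c$.

*Step 4: leakage.* The inverse Fourier transform of $F$ is
$$\frac1{2\sqrt\pi}\sum_pe^{-(t-p)^2/8}\sum_qz_{pq}\,e^{i\nu_q(t-p)}e^{-(t-p)^2/8}.$$
For $|t|>a$, the factor in front of the inner sum is at most $e^{-\theta^2a^2/8}$. By Plancherel's theorem and (8), the inner sum has norm at most $C(\sum_q|z_{pq}|^2)^{1/2}$. Hence
$$\sqrt{\ell_j(f)}\le\frac{C\sqrt a\,\big(e^{-\theta^2a^2/8}+\eta\big)}{A_\theta-C\sqrt a\,\eta}.$$
Take $a^2=M_\theta\log(1/\varepsilon)$. Here $M_\theta$ is so large that $a\ge1/\theta$ and $C\sqrt a\,e^{-\theta^2a^2/8}\le\frac12A_\theta\sqrt\varepsilon$ for every $\varepsilon\le\frac12$. Then $\ell_j(f)\le\varepsilon$ for large $c$. The theorem follows with $\kappa=\theta^3/M_\theta$. ∎

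## 4. High Derivatives of Prolates

### 4.1 Result Overview

For a prolate, the leakage of a high derivative is governed by the eigenvalue $\lambda_n$ of the wave equation (2). Put $b_n=\sqrt{\max\{-\lambda_n,0\}}$, so that $0\le b_n<c$.

**Theorem 3.** *As $k/(1+c)\to\infty$, uniformly in $n\ge0$ and $c>0$,*
$$\ell_k(\xi_n)=\operatorname{erfc}\Big(\frac{c\,b_n}{k^{3/2}}\Big)+o(1).$$

For fixed $n$, (3) gives $b_n\sim c$. We obtain the following transition.

**Corollary 3.** *Let $c\to\infty$. If $n$ is fixed and $k/c^{4/3}\to\tau\in(0,\infty)$, then $\ell_k(\xi_n)\to\operatorname{erfc}(\tau^{-3/2})$. If $k/c^{4/3}\to\infty$, then $\inf_n\ell_k(\xi_n)\to1$.*

For example, take $k\sim c^{3/2}$. The $k$-th derivative of every prolate then has almost all of its energy outside $[-T,T]$. By Corollary 1, the optimal leakage of this order is $\exp(-(\frac12+o(1))\sqrt c)$.

### 4.2 Derivations

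We drop the index $n$ and write $p=1-x^2$ and $G(x)=x^k\psi(x)$. By (1),
$$\xi^{(k)}(t)\propto\int_{-1}^1G(x)e^{iWxt}dx.\tag{9}$$
Let $\mathbb E_k$ denote the mean with respect to the probability density proportional to $x^{2k}\psi^2$ on $[-1,1]$. We first show that this density lies near the band edges.

**Lemma 3.** *If $k\ge\max\{c,1\}$, then $\mathbb E_k[p]\le(6k+2b^2)/k^2$.*

*Proof.* Put $u=\psi^2$ and $U=p(\lambda+c^2p)$. Equation (2) implies
$$(p(pu')')'+4Uu'+2U'u=0.$$
Multiply by a polynomial $h$ and integrate by parts. Every boundary term contains a factor $p$, so
$$\int_{-1}^1\big[(p(ph')')'+4Uh'+2U'h\big]u\,dx=0.$$
For $h=x^{N+1}$ with $N=2k$, this reads
$$(N+1)\,\mathbb E_{k-1}\big[(N+2)(N+3)p^2-(6N+10)p+4\big]+4c^2\,\mathbb E_{k-1}\big[x^2p((N+3)p-2)\big]=-4\lambda\,\mathbb E_{k-1}\big[x^2((N+2)p-1)\big].$$

If $\mathbb E_k[p]\le1/(N+2)$, the lemma holds. Otherwise the mean on the right is positive, and the right-hand side is at most $4b^2(N+2)\mathbb E_{k-1}[p]$. The term containing $c^2$ is at least $-4c^2/(N+3)\ge-4(N+1)$. Using $\mathbb E_{k-1}[p^2]\ge\mathbb E_{k-1}[p]^2$, we obtain
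$$N^2\,\mathbb E_{k-1}[p]\le6N+10+8b^2.$$
Finally, $\mathbb E_k[p]=\mathbb E_{k-1}[p(1-p)]/\mathbb E_{k-1}[1-p]\le\mathbb E_{k-1}[p]$, and the claim follows. ∎

*Proof of Theorem 3.* Take any sequence of triples $(c,n,k)$ with $k/(1+c)\to\infty$. By passing to subsequences, it suffices to treat two cases.

**Case I: $b^2/k$ is bounded.** Then $cb/k^{3/2}\to0$, so we must show $\ell_k(\xi)\to1$.

Put $\zeta=(k(1+c))^{-1/2}$. By Lemma 3 and Markov's inequality, all but a fraction $o(1)$ of the energy of $G$ lies in $\{p\le\zeta\}$. This corresponds to a frequency set of measure at most $2W\zeta$. By Cauchy–Schwarz, a function with spectrum in that set has at most a fraction $2c\zeta/\pi$ of its energy in $[-T,T]$. Since $c\zeta\to0$, the claim follows.

**Case II: $b^2/k\to\infty$.** We show that $G$ is asymptotically a pair of narrow Gaussians. All statements below hold sufficiently far along the sequence.

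*Localization.* Let $J=\{x\in[0,1]:p\le b^2/(kc)\}$. By Lemma 3, all but a fraction $O(c/k)$ of the energy of $G$ lies in $J\cup(-J)$. Uniformly on $J$ we have $x\to1$ and
$$Q:=b^2-c^2p=(1+o(1))b^2.$$

*The logarithmic derivative of $\psi$.* Use the variable $y=1-x$, with a dot for $d/dy$, and take $\psi(1)>0$. Equation (2) gives $p\dot\psi=\int_0^yQ\psi$. Hence $\psi$ is positive and increasing in $y$ on $J$. The function $v=p\dot\psi/\psi$ is positive for $y>0$ and satisfies
$$\dot v=Q-v^2/p,\qquad v(0)=0,\qquad\dot v(0)=b^2.$$

Put $w=\sqrt{pQ}$ and $r=w-v$. Then
$$0<\dot w=\frac{x(b^2-2c^2p)}{w}\le\frac wp,\qquad\dot r=\dot w-\frac{r(w+v)}p.$$
For small $y>0$ we have $0<r<1$. Moreover, $\dot r>0$ wherever $r=0$, and $\dot r<0$ wherever $r=1$. Thus $0<r<1$ throughout $J$ for $y>0$, and
$$\frac d{dy}\log G=\frac vp-\frac kx=H-\frac rp,\qquad H:=\sqrt{b^2/p-c^2}-\frac kx.\tag{10}$$

Close to the edge we need a second bound,
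$$v>\tfrac65kp\qquad\text{for }0<p\le b^2/(2k^2).\tag{11}$$
It holds for small $y$, because $b^2>\frac{12}5k$. At a first point of equality we would have
$$\dot v=Q-\tfrac{36}{25}k^2p\ge\big(\tfrac7{25}-o(1)\big)b^2>\tfrac65k\dot p,$$
which is impossible.

*The Gaussian limit.* The function $H$ is strictly decreasing in $y$. It has a single zero $y_0$ on $J$, and there $p\sim2y_0\sim b^2/k^2$. Put
$$\sigma=b/k^{3/2},\qquad\text{so that}\qquad\sigma/y_0\to0,\quad k\sigma\to\infty,\quad k\sigma^2\to0.$$
For $y=y_0+O(\sigma)$,
$$\dot H=-\frac{b^2x}{p^2\sqrt{b^2/p-c^2}}-\frac k{x^2}=-\frac{1+o(1)}{\sigma^2}.$$
Let $x_0=1-y_0$ and $g(z)=(G\mathbf 1_J)(x_0-\sigma z)/G(x_0)$. We have $\sigma/p\to0$ uniformly where $p\ge b^2/(2k^2)$. So (10) shows that $(\log g)'(z)\to-z$ locally uniformly.

On the support of $g$, monotonicity of $H$ together with (10) and (11) gives
$$(\log g)'\le-\tfrac12\quad\text{for }z\ge1,\qquad(\log g)'\ge\tfrac12\quad\text{for }z\le-1.$$
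Thus $g\le Ce^{-|z|/2}$. By dominated convergence, $g\to e^{-z^2/2}$ in $L^2(\mathbb R)$.

*Back to time.* Put $s=W\sigma t$. By (9), the parity of $G$ and Plancherel's theorem, a multiple of $\xi^{(k)}$ equals
$$e^{-s^2/2}\cos(x_0s/\sigma)\qquad\text{or}\qquad e^{-s^2/2}\sin(x_0s/\sigma),$$
up to an error $o(1)$ in $L^2(ds)$. Integration by parts gives $\int_Ie^{-s^2}\cos(2x_0s/\sigma)\,ds=O(\sigma)$, uniformly over intervals $I$. Since $|t|>T$ means $|s|>c\sigma$, we obtain $\ell_k(\xi)=\operatorname{erfc}(c\sigma)+o(1)$. ∎

## 5. The Exact Price of the First Derivatives

### 5.1 Result Overview

The last theorem extends Fuchs' formula for $L_0=1-\gamma_0$ to every fixed order.

**Theorem 4.** *For all $k\ge0$ and $c>0$ we have $L_k(c)\le1-\gamma_k$. For fixed $k$ and $c\to\infty$,*
$$L_k(c)\sim\frac{2^k}{\binom{2k}k}(1-\gamma_k)\sim\frac{k!}{(2k)!}\,(16c)^k\,(1-\gamma_0).\tag{12}$$
*If $c\to\infty$ and $k=o(c)$, then $\log L_k(c)\sim-2c$.*

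**Corollary 4.** *As $c\to\infty$, we have $T^2\|\xi_0'\|^2\sim c/2$ and*
$$\ell_1(\xi_0)\sim2c^2(1-\gamma_0),\qquad L_1(c)\sim8c\,(1-\gamma_0).$$

The estimate of [3] quoted after (4) bounds $\ell_1(\xi_0)/(1-\gamma_0)$ by about $2c^3$. The true value for the leading prolate is about $2c^2$. Choosing another signal lowers the joint leakage factor to about $8c$, and no band-limited signal does better.

### 5.2 Derivations

We dilate so that $T=1$ and $W=c$. Functions on $[-1,1]$ are extended by zero. For a nonzero $v=\sum\alpha_n\psi_n\in L^2[-1,1]$ we have $\mathcal B_Wv=\sum\sqrt{\gamma_n}\alpha_n\xi_n$. The fraction of the energy of $v$ outside the band is therefore
$$\operatorname{out}(v)=\frac{\sum(1-\gamma_n)|\alpha_n|^2}{\sum|\alpha_n|^2}.$$

**Lemma 4.** *If $0\ne v\in L^2[-1,1]$ and $\int t^rv(t)\,dt=0$ for $0\le r<k$, then $L_k(c)\le\operatorname{out}(v)$.*

*Proof.* For any nonzero $w=\sum\alpha_n\psi_n$, Cauchy–Schwarz gives
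$$1-\ell_0(\mathcal B_Ww)=\frac{\sum\gamma_n^2|\alpha_n|^2}{\sum\gamma_n|\alpha_n|^2}\ge1-\operatorname{out}(w).$$
The moment conditions imply $v=u^{(k)}$ for some $u\in H^k(\mathbb R)$ supported in $[-1,1]$. Multiplication of a Fourier transform by $\omega/c$ shrinks it inside the band and enlarges it outside. So $\operatorname{out}(u^{(j)})$ is nondecreasing in $j$. For $f=\mathcal B_Wu$ and $j\le k$, we conclude that $\ell_j(f)\le\operatorname{out}(u^{(j)})\le\operatorname{out}(v)$. ∎

**Lemma 5.** *Fix $k$ and let $c\to\infty$. Suppose that $v=\sum\alpha_n\psi_n$, depending on $c$, satisfies*
$$\|v\|\to1,\qquad\operatorname{out}(v)=O(1-\gamma_k),\qquad M_r(v):=c^{r/2+1/4}\int_{-1}^1t^rv\,dt\to0\quad(0\le r<k).$$
*Then $|\alpha_k|^2\to2^k/\binom{2k}k$.*

*Proof.* The function $\tilde\psi_n$ of Theorem B solves
$$\big((1-y^2/c)\tilde\psi_n'\big)'+\big((\lambda_n+c^2)/c-y^2\big)\tilde\psi_n=0.\tag{13}$$
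The coefficients converge to those of the equation for $h_n$. Hence the convergence $\tilde\psi_n\to h_n$ holds locally uniformly with all derivatives. Equation (1) becomes
$$\int_{-\sqrt c}^{\sqrt c}e^{iyz}\tilde\psi_n(z)\,dz=i^n\sqrt{2\pi\gamma_n}\,\tilde\psi_n(y).$$
Differentiating at $y=0$ shows that $M_r(\psi_n)\to\int y^rh_n(y)\,dy$ for fixed $r$ and $n$.

By (3), the assumption on $\operatorname{out}(v)$ gives
$$\sum_{n>k}|\alpha_n|^2=O(c^{-1}),\qquad\sum_{n>2k}|\alpha_n|^2=O(c^{-k-1}).$$
For $r<k$, the terms with $n>2k$ contribute $O(c^{r/2+1/4-(k+1)/2})=o(1)$ to $M_r(v)$. The terms with $k<n\le2k$ also contribute $o(1)$.

Every limit point of $(\alpha_0,\dots,\alpha_k)$ therefore defines a unit vector $\sum_{n\le k}\alpha_nh_n$ whose first $k$ moments vanish. Its Fourier transform is $e^{-y^2/2}$ times a polynomial of degree at most $k$, and it vanishes to order $k$ at zero. So it is a multiple of $y^ke^{-y^2/2}$. The $h_n$ are eigenfunctions of the Fourier transform, and thus in the limit
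$$|\alpha_k|^2=\frac{|\langle h_k,y^ke^{-y^2/2}\rangle|^2}{\|y^ke^{-y^2/2}\|^2}=\frac{2^{-k}k!\sqrt\pi}{\Gamma(k+\frac12)}=\frac{2^k}{\binom{2k}k}.\qquad∎$$

*Proof of Theorem 4.* The case $k=0$ is (3), so let $k\ge1$.

*Upper bound.* The span of $\psi_0,\dots,\psi_k$ contains a unit vector $v$ whose first $k$ moments vanish. Lemma 4 gives $L_k\le\operatorname{out}(v)\le1-\gamma_k$. For fixed $k$, (3) gives
$$\operatorname{out}(v)=(1-\gamma_k)\big(|\alpha_k|^2+O(1/c)\big).$$
Lemma 5 now yields the upper bound in (12).

*Lower bound.* Choose $f$ with $\|f^{(k)}\|=1$ and
$$\varepsilon:=\max_{j\le k}\ell_j(f)\le(1+1/c)L_k.$$
Then $\varepsilon=O(1-\gamma_k)$, which is exponentially small.

If $g\in H^1(\mathbb R)$ has at least half of its energy in $[-1,1]$, then
$$\tfrac12\|g\|^2\le2\sup|g|^2\le2\|g\|\|g'\|.$$
Applying this to the derivatives of $f$ gives $\|f^{(j)}\|\le4^k$ for $j\le k$. As in [3], the fundamental theorem of calculus bounds the boundary values:
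$$|f^{(j)}(\pm1)|^2\le2\|f^{(j)}\|_{>1}\|f^{(j+1)}\|_{>1}\le2\cdot16^k\varepsilon\qquad(j<k).$$

Let $v$ be the restriction of $f^{(k)}$ to $[-1,1]$. By integration by parts, its first $k$ moments are fixed linear combinations of these boundary values. They are therefore exponentially small.

Write $f^{(k)}=\sum a_n\xi_n$. Then $v$ has coefficients $\alpha_n=\sqrt{\gamma_n}a_n$, and $\|v\|\to1$. Moreover,
$$(1-\gamma_k)|\alpha_k|^2\le\sum_n(1-\gamma_n)|\alpha_n|^2\le\sum_n(1-\gamma_n)|a_n|^2=\ell_k(f)\le\varepsilon.$$
So Lemma 5 applies to $v$ and gives the lower bound in (12). The second form of (12) follows from (3).

*The range $k=o(c)$.* Fix $\theta\in(0,1)$. We multiply the transform of a Kaiser–Bessel window by a power of a sine:
$$\hat v(\omega)=\frac{\sin\big(\theta\sqrt{\omega^2-c^2}\big)}{\sqrt{\omega^2-c^2}}\,\sin^k\frac{(1-\theta)\omega}k.$$
By the Paley–Wiener theorem, $v\in L^2[-1,1]$. Its first $k$ moments vanish, and
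$$\int_{|\omega|>c}|\hat v|^2\,d\omega\le2\int_0^\infty\min\{1,u^{-2}\}\,du=4.$$
At $\omega_0=\pi k/(2-2\theta)=o(c)$ we have $|\hat v(\omega_0)|=e^{\theta c(1+o(1))}$. Since $|\hat v(\omega_0)|^2\le2\|v\|^2$, Lemma 4 gives $L_k\le e^{-2\theta c(1+o(1))}$. Letting $\theta\to1$ and using $L_k\ge1-\gamma_0$ completes the proof. ∎

*Proof of Corollary 4.* By (1), $\|\xi_0'\|^2=c\int y^2\tilde\psi_0^2\,dy$, where integrals run over $|y|\le\sqrt c$. Equation (13) gives
$$\int(1-y^2/c)(\tilde\psi_0')^2\,dy+\int y^2\tilde\psi_0^2\,dy=\frac{\lambda_0+c^2}c\to1.$$
By Fatou's lemma, each integral has lower limit at least $\frac12$. Hence $\|\xi_0'\|^2\sim c/2$.

By (3), $-\lambda_0\xi_0(1)^2\sim c^3(1-\gamma_0)$. Inserting both asymptotics in (4) gives $\ell_1(\xi_0)\sim2c^2(1-\gamma_0)$. The formula for $L_1$ is (12) with $k=1$. ∎

## 6. Conclusion and Outlook

As $c\to\infty$, the optimal leakage behaves as follows.

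| Number of derivatives | Optimal leakage $L_k(c)$ |
|---|---|
| $k$ fixed | $\sim\frac{k!}{(2k)!}(16c)^k(1-\gamma_0)$ |
| $k=o(c)$ | $\exp(-(2+o(1))c)$ |
| $k/c\to\infty$ and $k=o(c^2)$ | $\exp(-(1+o(1))c^2/(2k))$ |
| $k\sim\tau c^2$ | $\to\operatorname{erfc}(1/\sqrt{2\tau})$ |

A polynomial loss of the kind found in [3] is thus unavoidable, already for the first derivative. Concentration can nevertheless be maintained for $o(c^2)$ derivatives on a space of the full essential dimension, far beyond the order $c^{4/3}$ at which prolates lose it.

One regime is determined only up to constants. For $k\sim\tau c$, Theorem 1 and the bound $L_k\ge1-\gamma_0$ show that $-\log L_k$ has order $c$. We have not found the exact rate as a function of $\tau$. The best constant $\kappa$ in Theorem 2 also remains open.
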